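# SHARP CONVERGENCE RATES FOR OCBA+ AND OCBAR WITH A GROWING INITIAL SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OCBA+ and OCBAR are fully sequential versions of the Optimal Computing Budget Allocation (OCBA) algorithm that spend a fraction $\alpha_0$ of the budget on initialization. Wu and Zhou (2018a) proved that their probability of false selection (PFS) decays exponentially, with a guaranteed rate linear in $\alpha_0$. We determine the true rate up to $o(\alpha_0)$, for both algorithms, any number of normal designs, and every instance with a unique best design. With distinct means the rate is of the larger order $\alpha_0\log(1/\alpha_0)$. Its leading coefficient does not depend on the means or variances, and its second term shows that OCBAR strictly outperforms OCBA+ for small $\alpha_0$. With tied means the rate is linear, and we find its slope. These results follow from matching finite-sample bounds. For two designs we also find the exact rate of OCBA+ at every $\alpha_0$.

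## 1 INTRODUCTION

Ranking and Selection (R&S) is the problem of finding the best of finitely many designs by simulation. One can prescribe a confidence level and economize on runs, or prescribe the number of runs $T$ and minimize the PFS. This paper concerns the second, fixed budget, formulation.

A standard method is the OCBA algorithm of Chen et al. (2000), whose allocation ratios approximate the best static ratios of Glynn and Juneja (2004). Implementations estimate these ratios as sampling proceeds, and the estimation changes the convergence rate. Wu and Zhou (2018a) introduced OCBA+ and OCBAR and showed, for two designs, that a constant initial sample size makes the PFS sub-exponential. Their Theorem 4 shows that an initial sample of $\lfloor\alpha_0T/K\rfloor$ runs for each of the $K$ designs restores exponential convergence. That theorem uses only the initial sample size, so it gives the allocation rule no credit for the rest of the budget.

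Wu and Zhou (2018b) extended the negative result to general $K$, retained the same exponential bound, and computed exact rates for simplified two-design algorithms. The closest recent work is Li and Wan (2026). They prove that, with unknown variances, every consistent procedure that tracks the optimal static ratios has rate zero. They also prove that combining such tracking with an equal-allocation pilot can beat equal allocation. To our knowledge, the actual rates of OCBA+ and OCBAR, and even their order in $\alpha_0$, have not been determined. Our contributions are the following.

1. For distinct means, we prove matching upper and lower bounds on the PFS (Theorem 1). The resulting rate exceeds the guarantee of Wu and Zhou by a factor that tends to infinity as $\alpha_0\to0$.
2. We show that OCBAR has a strictly larger rate than OCBA+ on every such instance when $\alpha_0$ is small (Corollary 1).
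3. We give matching bounds for all remaining instances, those with tied inferior means (Theorem 2).
4. We find the exact rate of OCBA+ for two designs and every $\alpha_0\in(0,1)$ (Theorem 3).

Our lower bounds build on Wu and Zhou's idea of freezing a design through a small initial variance estimate. A cost of the form $s\log(1/s)$ for shrinking a standard deviation to $s$ appears in the change-of-measure argument of Li and Wan, who also identify tied inferior means as an obstacle to tracking. Those arguments bound the PFS from below. The new elements here are the upper bounds and the exact constants. The constants require a further failure mode, in which a frozen inferior design is revived just before the budget runs out.

## 2 PROBLEM SETUP

Let $\mathscr I=\{1,\dots,K\}$ with $K\ge2$, and let $X_{ir}$ be the $r$th output of design $i$.

**Assumption 1** The outputs are independent, $X_{ir}\sim\mathscr N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and $\mu_1>\mu_2\ge\dots\ge\mu_K$.

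Write $\bar X_{i,k}$ and $S_{i,k}^2$ for the sample mean and unbiased sample variance of the first $k$ outputs of design $i$. Each design first receives $n\ge2$ runs. At each *step* $t=Kn,\dots,T-1$, when $t$ runs have been used, one more run is allocated. The current count and estimates of design $i$ are $N_i,\bar X_i,S_i$, and its final count is $N_i(T)$.

The *leader* $\hat b$ is the design with the largest current sample mean. A false selection occurs if the final leader is not design 1. We put
$$\varepsilon=\frac nT,\qquad \theta_i=\max_{j\ne i}\mu_j,\qquad \delta_i=|\mu_i-\theta_i|,\qquad a_i=\frac{\delta_i}{\sigma_i}.$$

When $n=\lfloor fT\rfloor$ with $f=\alpha_0/K$ fixed, let $\underline R(f)$ and $\overline R(f)$ be the lower and upper limits of $-T^{-1}\log\mathrm{PFS}$ as $T\to\infty$. In this notation, Theorem 4 of Wu and Zhou (2018a) gives
$$\underline R(f)\ge R_{\rm WZ}(f):=f\min\left\{\frac{\delta_1^2}{8\sigma_1^2},\ \min_{i\ge2}\frac{(\delta_i-\delta_1/2)^2}{2\sigma_i^2}\right\}.\tag{1}$$

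## 3 THE ALGORITHMS

Consider at least two designs with means $x_j$, standard deviations $s_j$, and a unique largest mean $x_b$. With $d_j=x_b-x_j$, the OCBA weights and ratios are
$$\beta_j=\frac{s_j^2}{d_j^2}\ \ (j\ne b),\qquad \beta_b=s_b\Big(\sum_{j\ne b}\frac{\beta_j^2}{s_j^2}\Big)^{1/2},\qquad B=\sum_j\beta_j,\qquad \alpha_j=\frac{\beta_j}{B}.\tag{2}$$
A hat denotes evaluation at the current estimates, which is almost surely well defined. We write $B_V$ for the total weight when (2) is applied only to the designs in $V$, with $B_V=0$ if $|V|=1$. By (2),
$$\hat\alpha_j/\hat\alpha_{\hat b}\le S_j/S_{\hat b}\quad\text{for all }j,\tag{3}$$
with equality when $K=2$.

### 3.1 OCBA+ Algorithm

At each step, OCBA+ selects a design maximizing $\hat\alpha_j/N_j$, with ties broken by label. Since $\sum_j\hat\alpha_j=1$ and $\sum_jN_j=t$,
$$\max_j\hat\alpha_j/N_j\ge1/t>1/T.\tag{4}$$

### 3.2 OCBAR Algorithm

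At each step, OCBAR selects design $j$ with probability $\hat\alpha_j$, using randomness independent of the outputs.

Suppose that at each step some designs are marked on the basis of the past. Let $Y$ count the steps at which a marked design is selected. Let $W$ be the sum, over all steps, of the ratios $\hat\alpha_j$ of the marked designs. For $z\in(0,1)$, the inequality $1-(1-z)p\le e^{-(1-z)p}$ shows that the running value of $z^Ye^{(1-z)W}$ is a supermartingale, conditionally on all outputs. Hence
$$\mathbb P(Y\le y,\ W\ge h\mid\text{outputs})\le z^{-y}e^{-(1-z)h}.\tag{5}$$

## 4 CONVERGENCE ANALYSIS

### 4.1 The Rate for Distinct Means

Let $\kappa=1$ if $K=2$ and $\kappa=1/2$ if $K\ge3$. The algorithm enters only through the constant
$$w=1\ \text{ for OCBA+},\qquad w=\kappa/e\ \text{ for OCBAR}.$$
For $K\ge3$ and distinct means, let $\Lambda_i$ be $B_{\mathscr I\setminus\{i\}}$ evaluated at the true parameters. Let
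$$g(a)=\max_{u>0}u^2e^{-(u+a)^2},$$
where the maximum is attained at $u=(\sqrt{a^2+4}-a)/2$. Define
$$A_i=\begin{cases}\sqrt e\,(\sigma_{3-i}/\sigma_i)\,e^{-a_i^2/2},&K=2,\\ e\,\Lambda_i\,g(a_i),&K\ge3,\end{cases}\qquad A=\max_iA_i.$$

**Theorem 1** Let Assumption 1 hold with distinct means. For either algorithm and every $\xi\in(0,1)$, there are $\varepsilon_0,C_0>0$, depending only on $\xi$ and the instance, such that
$$\mathrm{PFS}\le C_0\Big[(1+\xi)\,wA\,\frac nT\Big]^{\kappa(n-1)}\qquad\text{whenever }2\le n\le\varepsilon_0T,\tag{6}$$
$$\mathrm{PFS}\ge\Big[(1-\xi)\,wA\,\frac nT\Big]^{\kappa(n-1)}\qquad\text{whenever }T^{3/4}\le n\le\varepsilon_0T.\tag{7}$$

Setting $n=\lfloor fT\rfloor$ and letting $T\to\infty$ gives the following.

**Corollary 1** For distinct means, both $\underline R(f)$ and $\overline R(f)$ equal
$$\kappa f\log\frac1{wAf}+o(f)\qquad\text{as }f\downarrow0.$$
In particular, the lower rate of OCBAR exceeds the upper rate of OCBA+ by $f+o(f)$ if $K=2$, and by $\frac12(1+\log2)f+o(f)$ if $K\ge3$.

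Thus $\underline R(f)/R_{\rm WZ}(f)\to\infty$. The bound (6) also covers initial samples that grow sublinearly or not at all.

The idea of the proof is that a false selection essentially requires one design to be starved while all the others are estimated accurately. The starved design must have a sample standard deviation of order $\varepsilon^\kappa$, and the others then share the budget as if it were absent. This is why $\Lambda_i$ appears.

### 4.2 Upper Bound on the PFS

Below, $c$ and $C$ are positive constants that depend only on the instance and may change from line to line. We fix $\eta\in(0,1/4)$ sufficiently small in terms of the instance; in particular, it is below a quarter of every nonzero difference of means. We then take $\varepsilon$ sufficiently small in terms of $\eta$ and the instance. All estimates in this subsection are uniform in $n\ge2$.

We begin with some standard facts.

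**Lemma 1** For i.i.d. $\mathscr N(\mu,\sigma^2)$ samples and $k\ge2$, the following hold.

1. $S_k$ is independent of $(\bar X_l)_{l\ge k}$.
2. The quantity $(ye^{(1-y^2)/2})^{k-1}$ bounds $\mathbb P(S_k\le\sigma y)$ for $0<y\le1$, and bounds $\mathbb P(S_k\ge\sigma y)$ for $y\ge1$. In particular, $\mathbb P(S_k\le\sigma y)\le(\sqrt e\,y)^{k-1}$ for all $y>0$.
3. For $z>0$, the event $E=\{\bar X_l\ge\mu+z\text{ for some }l\ge k\}$ satisfies
$$\mathbb P(E)\le e^{-kz^2/(2\sigma^2)},\qquad \mathbb P(E\mid\bar X_k=x)\le e^{-2kz(\mu+z-x)/\sigma^2}.$$
The symmetric statements hold for downward deviations.

*Proof.* Part 1 holds because $S_k$, $\bar X_k$ and the later samples are mutually independent. Part 2 is the Chernoff bound for the $\chi^2$ distribution. For part 3, apply the maximal inequality to the nonnegative martingale $\exp\{\lambda l(\bar X_l-\mu)-l\lambda^2\sigma^2/2\}$. The first bound uses $\lambda=z/\sigma^2$. The second uses $\lambda=2z/\sigma^2$, starting from time $k$. □

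Set
$$L=\log(1/\varepsilon),\quad m=\lceil nL^2\rceil,\quad q=\varepsilon L^3,\quad s_*=\varepsilon^\kappa L^4,\quad n'=\lfloor(1+\eta)n\rfloor.$$
Call a design *settled* once it has at least $m$ runs. Call a step *quiet* if every unsettled design $j$ has $\hat\alpha_j<q$. Let $G$ be the event on which the following four statements hold.

- **(G1)** $|\bar X_{j,k}-\mu_j|\le\eta$ and $|S_{j,k}-\sigma_j|\le\eta$ for all $j$ and all $k\ge m$.
- **(G2)** $|\bar X_{j,k}-\mu_j|\le L$ and $\varepsilon^{3\kappa/2}\le S_{j,k}\le L$ for all $j$ and all $k\ge n$.
- **(G3)** At most one design has $S_{j,k}\le s_*$ for some $k\ge n$, and no design has this for some $k>n'$.
- **(G4)** At most $\eta T$ steps are not quiet.

The next two lemmas allow tied means.

**Lemma 2** For both algorithms, $\mathbb P(G^c)\le\varepsilon^{(1+\eta/2)\kappa(n-1)}$.

*Proof.* We apply Lemma 1 and sum geometric series in $k$. Statement (G1) and the upper bounds in (G2) fail with probability at most $C_\eta e^{-c_\eta nL^2}$, where these two constants also depend on $\eta$. The lower bound in (G2) fails with probability at most $2K(C\varepsilon^{3\kappa/2})^{n-1}$. The designs are independent, and $k>n'$ implies $k-1\ge(1+\eta)(n-1)$. So (G3) fails with probability at most
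$$4K^2(Cs_*)^{2(n-1)}+2K(Cs_*)^{(1+\eta)(n-1)}.$$

Under OCBA+, the design $j$ selected at a non-quiet step has $\hat\alpha_j/N_j\ge q/m$, and hence $N_j\le m/q$. There are therefore at most $Km/q\le2KT/L\le\eta T$ such steps, and (G4) always holds.

Under OCBAR, mark the unsettled designs. Then $Y\le Km$, and the failure of (G4) implies $W\ge q\eta T=\eta nL^3$. By (5) with $z=1/2$, this has probability at most $2^{Km}e^{-\eta nL^3/2}\le e^{-nL^2}$.

Each of these bounds is $o(\varepsilon^{(1+\eta/2)\kappa(n-1)})$ as $\varepsilon\to0$, uniformly in $n\ge2$. □

**Lemma 3** Let $K\ge3$. On $G$, at every quiet step, the leader is settled, the set $V$ of settled designs has at least two elements, and
$$\hat B_V\le\hat B\le(1+\eta)\hat B_V.\tag{8}$$
If, in addition, no other design has the same true mean as the leader, then every unsettled design $j$ has $S_j\le s_*$.

*Proof.* Summing (3) over $j$ and using (G2) gives $\hat\alpha_{\hat b}\ge\varepsilon^{3/4}/(KL)>q$. Hence $\hat b\in V$, and so $\hat B_V\le\hat B$. By subadditivity of the square root,
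$$\hat B\le\hat B_V+\sum_{j\notin V}\hat\beta_j\Big(1+\frac{S_{\hat b}}{S_j}\Big)\le\hat B_V+Kq\,(1+L\varepsilon^{-3/4})\,\hat B.$$
The coefficient of $\hat B$ on the right tends to zero with $\varepsilon$. This proves (8), which in turn forces $|V|\ge2$.

Under the additional hypothesis, (G1) gives $d_j\ge c$ for $j\in V\setminus\{\hat b\}$, so $\hat B\le C$. For $j\notin V$, (G2) then gives $S_j^2=\hat\alpha_j\hat Bd_j^2\le CqL^2\le s_*^2$. □

For the rest of this subsection the means are distinct. Let $\alpha_j^{(i)}$, $j\ne i$, be the true ratios of the instance with design $i$ removed. For $K=2$, set $\alpha^{(i)}_{3-i}=1$. Define $D_{i,k}=\theta_i+\eta-\bar X_{i,k}$ and
$$F_{i,k}=\begin{cases}\{\bar X_{1,l}\le\theta_1+\eta\text{ for some }l\ge k\},&i=1,\\ \{\bar X_{i,l}\ge\theta_i-\eta\text{ for some }l\ge k\},&i\ne1,\end{cases}$$
$$H_{i,k}=\begin{cases}S_{i,k}/\sigma_{3-i}&\text{if }K=2\text{ and }F_{i,k}\text{ occurs},\\ S_{i,k}^2/(\Lambda_iD_{i,k}^2)&\text{if }K\ge3,\ D_{i,k}>0\text{ and }F_{i,k}\text{ occurs},\\ \infty&\text{otherwise}.\end{cases}$$
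The variable $H_{i,k}$ depends only on the outputs of design $i$. The next lemma reduces the adaptive problem to these variables.

**Lemma 4** If $G$ holds and the selection is false, then some design $i$ has $N_i(T)<m$ and satisfies, at every quiet step,
$$N_i\le n',\qquad\hat\alpha_i\ge(1-C\eta)H_{i,N_i},\qquad\hat\alpha_j\le(1+C\eta)\alpha_j^{(i)}\quad(j\ne i).\tag{9}$$

*Proof.* By (G1), a false selection requires a design $i$ that is still unsettled at the end. Fix a quiet step.

If $K\ge3$, Lemma 3 and (G3) show that $i$ is the only unsettled design and that $N_i\le n'$. If $K=2$, the other design $j$ has $\hat\alpha_j>1-q$, so it is settled. Then $S_i=S_j\hat\alpha_i/\hat\alpha_j\le Cq\le s_*$, and again $N_i\le n'$.

In both cases all designs other than $i$ are settled at the end. By (G1), the false selection therefore implies $F_{i,k}$ for every $k\le N_i(T)$.

For $K=2$, (9) now follows from $\hat\alpha_i=\hat\alpha_jS_i/S_j$. For $K\ge3$, the leader is settled, so $0<d_i\le D_{i,N_i}$. By (G1) and (8), $\hat B\le(1+C\eta)\Lambda_i$, which gives the bound on $\hat\alpha_i=S_i^2/(d_i^2\hat B)$.

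Finally, each weight $\hat\beta_j$ with $j\in V$ exceeds its counterpart computed within $V$ by at most $\hat B-\hat B_V\le\eta\hat B_V$. Hence $\hat\alpha_j$ exceeds the estimated ratio within $V$ by at most $\eta$. By (G1), that ratio is at most $(1+C\eta)\alpha_j^{(i)}$, and the last inequality in (9) follows. □

**Lemma 5** For all $i$, $k\ge2$ and $h>0$,
$$\mathbb P(H_{i,k}\le h)\le\sqrt k\,[(1+C\eta)A_ih]^{\kappa(k-1)}.$$

*Proof.* For $K=2$, Lemma 1 bounds the probability by
$$(\sqrt e\,h\sigma_{3-i}/\sigma_i)^{k-1}e^{-k(\delta_i-\eta)^2/(2\sigma_i^2)},$$
which suffices.

For $K\ge3$, condition on $D_{i,k}=D=\sigma_iu>0$. By Lemma 1, the requirement on $S_{i,k}$ has probability at most $(eh\Lambda_iu^2)^{(k-1)/2}$ and is conditionally independent of $F_{i,k}$.

If $i\ne1$, then $D_{i,k}$ has mean $\delta_i+\eta$, and Lemma 1 gives
$$\mathbb P(F_{i,k}\mid D_{i,k}=D)\le e^{-2k(\delta_i-\eta)(D-2\eta)/\sigma_i^2}.$$
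Moreover,
$$(D-\delta_i-\eta)^2+4(\delta_i-\eta)(D-2\eta)=(D+\delta_i-3\eta)^2.$$
So, with $a'=(\delta_i-3\eta)/\sigma_i$, the density of $u$ multiplied by the conditional probability of $F_{i,k}$ is at most $\sqrt{k/2\pi}\,e^{-k(u+a')^2/2}$. If $i=1$, then $D_{1,k}$ has mean $\eta-\delta_1$, and the density alone satisfies this bound. Therefore
$$\mathbb P(H_{i,k}\le h)\le\int_0^\infty(eh\Lambda_iu^2)^{\frac{k-1}2}\sqrt{\frac k{2\pi}}\,e^{-k(u+a')^2/2}\,du\le\sqrt k\,[eh\Lambda_ig(a')]^{\frac{k-1}2}.$$
Since $g$ is smooth and positive, $g(a')\le(1+C\eta)g(a_i)$. □

*Proof of (6).* Suppose that $G$ holds and the selection is false, and take $i$ from Lemma 4. The number of quiet steps at which a design other than $i$ is selected is at least $T-Kn-\eta T-m\ge(1-2\eta)T$.

*OCBA+.* Some $j\ne i$ is selected at no fewer than $(1-2\eta)\alpha_j^{(i)}T$ quiet steps. At the last of them, $N_j\ge(1-2\eta)\alpha_j^{(i)}T$, so the selection rule and (9) give
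$$\hat\alpha_i\le N_i\hat\alpha_j/N_j\le(1+C\eta)\varepsilon.$$
Thus $H_{i,k}\le(1+C\eta)\varepsilon$ for some $k\in[n,n']$. Summing Lemma 5 over $i$ and $k$,
$$\mathrm{PFS}\le\mathbb P(G^c)+C\sqrt n\,[(1+C\eta)A\varepsilon]^{\kappa(n-1)}.\tag{10}$$

*OCBAR.* For each fixed $i$, mark design $i$ whenever $N_i\le n'$, so that $Y\le\eta n+1$. If $i$ is the design of Lemma 4, then $W\ge\lambda\min_{n\le k\le n'}H_{i,k}/(1-\eta)$ for a deterministic $\lambda=(1-C\eta)T$. By (5) with $z=\eta$,
$$\mathrm{PFS}\le\mathbb P(G^c)+\eta^{-\eta n-1}\sum_i\sum_{k=n}^{n'}\mathbb E\,e^{-\lambda H_{i,k}}.$$
Put $r=\kappa(k-1)$. Lemma 5 gives
$$\mathbb E\,e^{-\lambda H_{i,k}}=\int_0^\infty e^{-y}\,\mathbb P(H_{i,k}\le y/\lambda)\,dy\le\sqrt k\,\Gamma(r+1)\Big[\frac{(1+C\eta)A}{\lambda}\Big]^r.$$
Since $\Gamma(r+1)\le C\sqrt r\,(r/e)^r$ for $r\ge1/2$, and $r/\lambda\le(1+C\eta)\kappa\varepsilon$, we obtain
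$$\mathrm{PFS}\le\mathbb P(G^c)+Cn\,\eta^{-\eta n-1}\,[(1+C\eta)(\kappa/e)A\varepsilon]^{\kappa(n-1)}.\tag{11}$$

By Lemma 2, $\mathbb P(G^c)\le(wA\varepsilon)^{\kappa(n-1)}$ for small $\varepsilon$. Also $n\le C_\eta(1+\eta)^{\kappa(n-1)}$, and $\eta^{-\eta}\to1$ as $\eta\to0$. Choosing $\eta$ small in terms of $\xi$ turns (10) and (11) into (6). □

### 4.3 Lower Bound on the PFS

*Proof of (7).* Consider any sequence of pairs $(n,T)$ with $\varepsilon\to0$ and $n\ge T^{3/4}$. Along it, $T\to\infty$ and $L\le\log T=o(n)$. It suffices to prove, for each $i$ and each small fixed $\eta$, that
$$\mathrm{PFS}\ge(wA_i\varepsilon)^{\kappa n}e^{-C\eta n-o(n)}.\tag{12}$$
Indeed, if (7) failed for every $\varepsilon_0$, the counterexamples would form a sequence contradicting (12).

Let $\zeta=n^{-2/5}$. Then $\zeta T=o(n)$, or equivalently $\zeta=o(\varepsilon)$. Call design $j$ *accurate* if $|\bar X_{j,k}-\mu_j|\le\zeta$ and $|S_{j,k}-\sigma_j|\le\zeta$ for all $k\ge n$. By Lemma 1, this has probability tending to one.

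The $\chi^2$ density and Stirling's formula show that, if $y\to0$ and $\log(1/y)=O(\log T)$, then
$$\mathbb P\big(y\le S_{i,n}/\sigma_i\le(1+1/T)y\big)=(\sqrt e\,y)^ne^{o(n)}.\tag{13}$$

Let $\rho=1$ for OCBA+ and $\rho=\kappa$ for OCBAR. When $K\ge3$, let $u$ attain $g(a_i)$. We will construct an event $E$, determined by the outputs, with
$$\mathbb P(E)\ge(\rho A_i\varepsilon)^{\kappa n}e^{-C\eta n-o(n)}.\tag{14}$$
On $E$, OCBA+ will always select falsely, and OCBAR will do so with conditional probability at least $e^{-\kappa n-o(n)}$. This gives (12). In every case, $E$ includes the requirement that all designs other than $i$ are accurate.

**Case 1: $K=2$ or $i=1$.** If $K=2$, require $S_{i,n}\le(1-\eta)\rho\varepsilon\sigma_{3-i}$. Also require $\bar X_{1,n}\le\mu_2-\eta$ when $i=1$, and $\bar X_{2,n}\ge\mu_1+\eta$ when $i=2$. If $K\ge3$, require
$$\bar X_{1,n}\le\mu_2-\sigma_1u,\qquad S_{1,n}^2\le(1-\eta)\rho\varepsilon\Lambda_1\sigma_1^2u^2.$$
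Independence, the normal tail and (13) give (14).

As long as $N_i=n$, design 1 is not the leader and $\hat\alpha_i\le\rho\varepsilon$. For $K\ge3$, this uses $\hat B\ge\hat B_{\mathscr I\setminus\{1\}}=(1+o(1))\Lambda_1$. By (4), OCBA+ never selects $i$. OCBAR never selects $i$ with probability at least $(1-\kappa\varepsilon)^T=e^{-\kappa n-o(n)}$.

**Case 2: $K\ge3$ and $i\ne1$.** Here design $i$ stays frozen until the budget is almost spent, and then overtakes design 1. Put
$$v=(\sigma_iu+2\eta)/\delta_i,\qquad M=\lceil(v+\eta)n\rceil,\qquad\mu'=\mu_1+\delta_i.$$
Let $p_j(x,s)$ be the ratio $\alpha_j$ in (2) when design $i$ has parameters $(x,s)$ and the others have their true parameters. For $x<\mu_1$,
$$\frac1{p_i(x,s)}=1+\frac{(\mu_1-x)^2}{s^2}\sum_{j\ne i}\beta_j.$$
By (2), this decreases from $\infty$ to 1 as $s$ grows, while $s^2/p_i(x,s)$ increases. The sum tends to $\Lambda_i$ as $s\to0$. Define $s_0=s_0(x)$ by $p_i(x,s_0)=\rho n/(T-vn)$. Uniformly for $x$ in compact subsets of $(-\infty,\mu_1)$,
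$$s_0^2=(1+o(1))\rho\varepsilon\Lambda_i(\mu_1-x)^2.$$

Write $x=\bar X_{i,n}$, $s=S_{i,n}$ and $Z_r=X_{i,n+r}-\mu'$. The event $E$ requires:

- **(a)** $\sigma_iu\le\mu_1-x\le\sigma_iu+\eta$ and $s_0\le s\le(1+1/T)s_0$.
- **(b)** $|Z_1+\dots+Z_r|\le\zeta n$ for all $r\le M$, and $\sum_{r\le M}Z_r^2\le2\sigma_i^2M$. In addition, for $\zeta n\le r\le M$, the centered sum of squares of $Z_1,\dots,Z_r$ is at least $\sigma_i^2r/2$.

By (13), requirement (a) has probability at least
$$e^{-n(u-a_i)^2/2}\,(e\rho\varepsilon\Lambda_iu^2)^{n/2}\,e^{-C\eta n-o(n)}.$$
If the $Z_r$ had mean zero, (b) would have probability tending to one, by Kolmogorov's inequality, the law of large numbers and Lemma 1. Their actual mean is $-2\delta_i$, and on (b) the likelihood ratio of the actual law to the centered law is $e^{-2Ma_i^2+o(n)}$. So (b), which is independent of (a), has probability at least $e^{-2a_iun-C\eta n-o(n)}$. Since $(u-a_i)^2+4a_iu=(u+a_i)^2$, (14) follows.

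On $E$, for every integer $k=(1+y)n\in[n,n+M]$,
$$\Big|\bar X_{i,k}-\frac{x+y\mu'}{1+y}\Big|\le\zeta,\qquad(n-1)s^2+\tfrac12\sigma_i^2yn\,\mathbf 1_{\{y\ge\zeta\}}\le(k-1)S_{i,k}^2\le Cn.\tag{15}$$
The lower bound holds because a pooled sum of squares is at least the sum of the within-group sums of squares. By the choice of $v$, we have $(x+v\mu')/(1+v)\ge\mu_1+\eta/(1+v)$. The selection is therefore false if
$$N_i(T)=(1+v)n+o(n).\tag{16}$$

*Verification of (16) for OCBA+.* Abbreviate $p_j=p_j(x,s)$. By (a) and the two monotonicity properties above, $n/p_i=T-vn+O(1)$. Also $p_j\ge c$ for $j\ne i$.

While $N_i=n$, all gaps to the leader are bounded below, so $\hat\alpha_i\le(1+C\zeta)p_i$. By (4), design $i$ is not selected before step $(1-C\zeta)n/p_i=T-vn-o(n)$. Hence $N_i(T)\le(1+v)n+o(n)\le n+M$, and (15) applies throughout the run.

For the reverse inequality, we claim that at every step
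$$N_i\hat\beta_j/\hat\beta_i\le(1+C\zeta)\,np_j/p_i\qquad(j\ne i).\tag{17}$$
The right side is at least $cT$. If $i$ is the leader, (3) and (15) bound the left side by $Cn/\sqrt\varepsilon=o(T)$. Otherwise the leader is design 1, we have $0<d_i\le\mu_1-x+2\zeta$, and
$$\frac{\hat\beta_j}{\hat\beta_i}=\frac{S_j^2d_i^2}{d_j^2S_i^2}\quad(j\ne1,i),\qquad\frac{\hat\beta_1}{\hat\beta_i}=S_1\Big(\frac1{S_i^2}+\frac{d_i^4}{S_i^4}\sum_{l\ne1,i}\frac{S_l^2}{d_l^4}\Big)^{1/2}.$$
These expressions increase with $d_i$, so at $S_i=s$ they are at most $(1+C\zeta)p_j/p_i$. Multiplying $S_i$ by a factor greater than one divides them by at least that factor. Write $N_i=(1+y)n$.

- If $y<\zeta$, then $S_i\ge(1-C\zeta)s$ by (15), and (17) follows.
- If $y\ge\zeta$, then (15) gives $S_i\ge(1+y)s$, because $1/n\le y\le C$ and $s\to0$. This cancels the factor $1+y$ in $N_i$, and (17) follows again.

Whenever $j\ne i$ is selected, $N_j\le N_i\hat\beta_j/\hat\beta_i$. Thus $N_j(T)\le1+(1+C\zeta)np_j/p_i$. This also holds if $j$ is never selected, since the right side exceeds $n$. Summing over $j\ne i$,
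$$T-N_i(T)\le K+(1+C\zeta)(n/p_i-n)=T-(1+v)n+o(n),$$
which proves (16).

*Probability of (16) for OCBAR.* Condition on outputs in $E$. Let $k^*=\lceil(1+v)n\rceil$ and $\pi_k=p_i(\bar X_{i,k},S_{i,k})$. We claim that, uniformly for $n\le k\le k^*$,
$$cS_{i,k}^2\le\pi_k\le1-c,\qquad\hat\alpha_i=(1+o(1))\pi_k\ \text{ whenever }N_i=k.\tag{18}$$

By (15), there is a constant $y_0>0$ such that all gaps to the leader are bounded below when $k\le(1+y_0)n$. In that range the weights are bounded, their sum over $j\neq i$ is bounded below, and each has relative error $O(\zeta)$. This gives (18).

For larger $k$, (15) confines $(\bar X_{i,k},S_{i,k})$ to a compact subset of $\mathbb R\times(0,\infty)$, and only designs 1 and $i$ can be near the top. Multiplying all weights by $(x_1-x_i)^2$ shows that $\alpha_i$ extends continuously across $x_i=x_1$, with value $s_i/(s_i+s_1)$ there. The extension takes values in $(0,1)$, so compactness and uniform continuity give (18).

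Consequently there are $\gamma=o(1)$ and $\bar\pi_k=(1+o(1))\pi_k<1$ such that $(1-\gamma)\bar\pi_k\le\hat\alpha_i\le\bar\pi_k$ whenever $N_i=k$. Compare $N_i$ with a Markov chain that, at each step, moves from $k$ to $k+1$ with probability $\bar\pi_k$ and otherwise stays. Every path of length $T-Kn$ from $n$ to $k^*$ has, under OCBAR, at least $(1-\gamma)^{k^*-n}=e^{-o(n)}$ times its probability under the chain.

Let $\tau$ be the time the chain needs to pass from $n+1$ to $k^*$. By (15) and $\zeta=o(\varepsilon)$, we have $S_{i,n+r}^2\ge c(\varepsilon+r/n)$. Hence
$$\mathbb E\tau\le C\sum_{r=1}^M\frac1{\varepsilon+r/n}=O(nL)=o(T),$$
so $\tau<T-Kn$ with probability at least $1/2$.

The holding time at $n$ is geometric and independent of $\tau$, with parameter $\bar\pi_n=(1+o(1))\varepsilon/2$. Given $\tau<T-Kn$, it equals $T-Kn-\tau$ with probability at least $\bar\pi_n(1-\bar\pi_n)^T=e^{-n/2-o(n)}$. Thus OCBAR ends with $N_i(T)=k^*$ with conditional probability at least $e^{-n/2-o(n)}$. This proves (12) and completes the proof of Theorem 1. □

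### 4.4 The Rate for Tied Means

Two tied designs can absorb the whole budget even when no variance is underestimated. This removes the logarithmic factor.

**Theorem 2** Let Assumption 1 hold, and suppose that some designs have equal means. Let $\theta$ be the largest mean shared by at least two designs, and put
$$J=\sum_{i:\,\mu_i>\theta}\frac{(\mu_i-\theta)^2}{2\sigma_i^2}.$$
For either algorithm and every $\xi\in(0,1)$, there are $\varepsilon_0,C_0>0$ such that
$$\mathrm{PFS}\le C_0e^{-(1-\xi)Jn}\ \text{ if }2\le n\le\varepsilon_0T,\qquad\mathrm{PFS}\ge e^{-(1+\xi)Jn}\ \text{ if }T^{3/4}\le n\le\varepsilon_0T.$$
In particular, $\underline R(f)$ and $\overline R(f)$ both equal $Jf+o(f)$.

Since $J\ge\delta_1^2/(2\sigma_1^2)$, this slope is at least four times the slope in (1).

*Proof.* Here $K\ge3$. For the upper bound, suppose that $G$ holds and the selection is false. Then some design is never settled, and there is a quiet step. By Lemma 3, one of the following holds at that step.

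- Some design has $S_{j,k}\le s_*$ with $k\ge n$. This has probability at most $2K(Cs_*)^{n-1}$.
- The leader is settled and its true mean is shared. Then every current sample mean is at most $\theta+\eta$, so each design $i$ with $\mu_i>\theta$ has $\bar X_{i,k}\le\theta+\eta$ for some $k\ge n$. By independence and Lemma 1, this has probability at most $e^{-(J-C\eta)n}$.

For small $\varepsilon$, both $2K(Cs_*)^{n-1}$ and $\mathbb P(G^c)$ are at most $e^{-Jn}$. This proves the upper bound.

For the lower bound, work along a sequence as in Section 4.3, and let $U=\{i:\mu_i>\theta\}$. Require that:

- $\bar X_{i,n}\le\theta-\eta$ and $S_{i,n}\le2\sigma_i$ for every $i\in U$;
- every design outside $U$ is accurate;
- every design $j$ with mean $\theta$ has $|\bar X_{j,k}-\theta|\le2\sigma_j\sqrt{(\log T)/k}$ for $n\le k\le T$.

The last requirement fails with probability at most $2K/T$. The three together therefore have probability at least $e^{-(J+C\eta)n-o(n)}$.

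As long as no design of $U$ has been selected, the leader has true mean $\theta$, and $\hat\beta_i\le C/\eta^2$ for $i\in U$. Take another design $j$ with mean $\theta$, and let $l$ be whichever of $j$ and $\hat b$ has fewer runs. Then $d_j^2\le C(\log T)/N_l$. Both $\hat\beta_j$ and $\hat\beta_{\hat b}$ are at least $c/d_j^2$, so
$$\hat\beta_l/N_l\ge c/\log T.\tag{19}$$
This eventually exceeds $C/(\eta^2n)$. Hence OCBA+ never samples $U$ again, and its selection is false.

For OCBAR, condition on the outputs and write $\hat\alpha_U=\sum_{i\in U}\hat\alpha_i$. Let $\mathbb E'$ refer to the modified algorithm that selects $j\notin U$ with probability $\alpha'_j=\hat\alpha_j/(1-\hat\alpha_U)$. By Jensen's inequality, the probability that OCBAR never selects from $U$ is
$$\mathbb E'\prod_t(1-\hat\alpha_U)\ge\exp\Big\{-\mathbb E'\sum_t\frac{\hat\alpha_U}{1-\hat\alpha_U}\Big\}.$$
By (19),
$$\frac{\hat\alpha_U}{1-\hat\alpha_U}=\frac{\alpha_l'}{\hat\beta_l}\sum_{i\in U}\hat\beta_i\le\frac{C\log T}{\eta^2}\sum_{j\notin U}\frac{\alpha_j'}{N_j}.$$
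The last sum is the conditional expectation of the reciprocal count of the selected design. On every path these reciprocals add up to at most $K\log T$. The probability is thus at least $\exp\{-C\eta^{-2}\log^2T\}=e^{-o(n)}$. Letting $\eta\to0$ completes the proof. □

### 4.5 Initial Fractions of Any Size

Theorems 1 and 2 concern small initial fractions. For larger ones, a routine use of Lemma 1 already improves (1). With $J_i=\delta_i^2/(2\sigma_1^2+2\sigma_i^2)$, any allocation rule with $n$ initial runs per design satisfies
$$\mathrm{PFS}\le\sum_{i\ge2}(1+nJ_i)e^{-nJ_i}.\tag{20}$$
To see this, let $M_1=\sup_{k\ge n}(\mu_1-\bar X_{1,k})_+$ and $M_i=\sup_{k\ge n}(\bar X_{i,k}-\mu_i)_+$ for $i\ge2$. The variables $Q_j=nM_j^2/(2\sigma_j^2)$ are independent and stochastically dominated by unit exponentials. A false selection implies $M_1+M_i\ge\delta_i$ for some $i\ge2$, and hence $Q_1+Q_i\ge nJ_i$ by the Cauchy–Schwarz inequality. This proves (20). Its rate is strictly larger than (1), because $R_{\rm WZ}(f)\le f\delta_i^2/(2(\sigma_1+\sigma_i)^2)<fJ_i$ for every $i\ge2$.

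For OCBA+ with two designs, the rate can be found exactly. Let $j=3-i$, and let $x_i^*$ be the point of $[f,1-f]$ nearest to $\sigma_i/(\sigma_1+\sigma_2)$. Define
$$\Phi_i(x)=\frac{\delta_1^2}{2\big(\sigma_i^2/x+\sigma_j^2/(1-x)\big)},\qquad\Psi_i(y,z)=\frac{y+z}2\log\frac{y\phi+z}{y+z}-\frac y2\log\phi,$$
where $\phi=\min\{1,\ y^2\sigma_j^2/(z^2\sigma_i^2)\}$.

**Theorem 3** Let Assumption 1 hold with $K=2$. For OCBA+ and every $f\in(0,1/2)$,
$$\underline R(f)=\overline R(f)=\min_{i=1,2}\ \min_{f\le y\le x\le x_i^*}\big\{\Phi_i(x)+\Psi_i(y,1-x)\big\}.$$

*Proof.* The algorithm selects the design with the larger $S_i/N_i$. Corollary 2 of Wu and Zhou (2018a) states that, given the final counts, the two final sample means are independent with laws $\mathscr N(\mu_i,\sigma_i^2/N_i(T))$. So, given $N_i(T)=k$, the PFS is $e^{-T\Phi_i(k/T)+o(T)}$, uniformly in $k$.

*Upper bound.* There is a design $i$ with $k:=N_i(T)\le x_i^*T$ such that the other design $j$ was selected at least once. If both designs were selected, this follows from $x_1^*+x_2^*=1$. Otherwise, take $i$ to be the design that was never selected. At the last selection of $j$,
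$$S_{i,l}/l\le S_{j,T-k-1}/(T-k-1)\quad\text{for some }l\in[n,k].\tag{21}$$
For independent $V_1\sim\chi_a^2/a$ and $V_2\sim\chi^2_b/b$ and $0<\phi\le1$, the Chernoff bound with parameter $ab(1-\phi)/(2\phi(a+b))$ gives
$$\mathbb P(V_1\le\phi V_2)\le\phi^{a/2}\Big(\frac{a+b}{a\phi+b}\Big)^{(a+b)/2}.$$
Hence, for given $l$ and $k$, the inequality in (21) has probability at most $e^{-T\Psi_i(l/T,\,1-k/T)+o(T)}$, uniformly. Multiplying by the conditional PFS and summing over the at most $2T^2$ triples $(i,l,k)$ proves the upper bound on the PFS.

*Lower bound.* Fix $f\le y\le x\le x_i^*$, and put $z=1-x$, $l=\lfloor yT\rfloor$ and $k=\lfloor xT\rfloor$. Consider the event
$$S_{i,l}/l<S_{j,r}/r\quad\text{for all }n\le r\le T-k.$$
On it, design $i$ cannot receive run $l+1$ while $N_j\le T-k$. Therefore $N_i(T)\le k$.

Let $h=(y+z)/(y\phi+z)$. Change the variance of the first $l$ outputs of design $i$ to $(1-\eta)\phi h\sigma_i^2$, and that of the first $T-k$ outputs of design $j$ to $h\sigma_j^2$. Under the new law, the event has probability tending to one by the strong law of large numbers. With $I(s)=(s-1-\log s)/2$, the log-likelihood ratio of the new law to the old, divided by $T$, converges under the new law to
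$$yI((1-\eta)\phi h)+zI(h).$$
This tends to $\Psi_i(y,z)$ as $\eta\to0$. Thus $\mathbb P(N_i(T)\le k)\ge e^{-T\Psi_i(y,z)-o(T)}$. Since $\Phi_i$ is nondecreasing on $[f,x_i^*]$, the PFS given $N_i(T)\le k$ is at least $e^{-T\Phi_i(x)-o(T)}$. Multiplying the two bounds completes the proof. □

## 5 NUMERICAL EXAMPLES

The values below are evaluations of the formulas above, not simulation results.

1. For $\mu=(2,1,0)$ and $\sigma=(1,1,1)$, we have $(\Lambda_1,\Lambda_2,\Lambda_3)=(2,\frac12,2)$ and $(A_1,A_2,A_3)\approx(0.15,\,0.038,\,0.0027)$. The rate is determined by freezing the best design.
2. For the same means and $\sigma=(\frac12,2,1)$, we have $(\Lambda_1,\Lambda_2,\Lambda_3)=(3,\frac38,5)$ and $(A_1,A_2,A_3)\approx(0.0041,\,0.12,\,0.0069)$. The rate is now determined by the late revival of design 2, so Case 2 of Section 4.3 is needed for sharpness.
3. The two slippage configurations of Wu and Zhou (2018a) have five designs and a gap of 1. Bound (1) gives the rate $f/800$ for both. By Theorem 2, the true rates are $f/200+o(f)$ for configuration A and $f/8+o(f)$ for configuration B.

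The threshold $\varepsilon_0$ in Theorems 1 and 2 depends on the instance, and we do not claim that the expansions are accurate at a particular value such as $\alpha_0=0.2$. Outside the setting of Theorem 3, the exact rate at a fixed $\alpha_0$ is not determined here.
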